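# A Short Proof of the G-Computation Formula for Functional Longitudinal Studies, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous monitoring produces data in which treatment and confounders may react to each other at every instant. The main theorem of Ying (2025) extends the g-computation formula to such data, allowing death and censoring. It asserts an identity, and it asserts that the resulting quantity is identified from the observed data. The identity has a two-line proof. The identification claim is false as stated: we give two models that satisfy all four assumptions and share one observed law, but have different causal means. After strengthening only the randomization assumption, we prove the whole conclusion, including total variation convergence along every sequence of partitions with vanishing mesh. The proof delays each decision slightly and then applies two elementary inequalities. It uses no stochastic calculus and no bound on the weights.

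## 1 Introduction

Bedside monitors and glucose sensors record treatment and health as curves. Each curve can respond to the other at any time, so the finite product in the g-computation formula of Robins (1986) is unavailable. Ying (2025) proposes to form that product on a partition of time and let the mesh tend to zero. The main result there, Theorem 1 together with Proposition 1, makes two assertions.

1. **Identity.** The mean counterfactual outcome under a regime $\mathbb G$ is an expectation under a target law $\mathbb P_{\mathbb G}$.
2. **Identification.** The observed law determines $\mathbb P_{\mathbb G}$, because the products converge to it in total variation.

The published argument works backwards through the partition, makes one approximation per interval, and records the total error as $o(1)$. The randomization assumption makes a typical error small, but it does not control their sum. This gap cannot be closed, since the second assertion has a counterexample. We therefore prove the first assertion as stated, and the second under a corrected assumption. We also show by example that no part of the correction can simply be dropped.

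Our proof avoids the backward induction. Suppose that treatment and censoring respond only to slightly outdated information. The study is then an ordinary sequentially randomized experiment on the partition, and Robins's formula is exact. The delay changes the observed law very little. Two inequalities, with constants independent of the number of intervals, show that it also changes the g-computation product very little.

Section 2 reviews related work. Section 3 gives the assumptions and results, Section 4 the counterexamples, and Section 5 concludes. The main proof is in Appendix A.

## 2 Related Work

**Discrete-time studies.** The g-computation formula is due to Robins (1986). Gill and Robins (2001) treat continuously distributed variables and explain the difficulties caused by null sets. Our Lemma 2 is a form of this classical formula, and the second example in Step 4 of Section 4 is a null-set example of their kind.

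**Continuous-time studies.** Gill and Robins (2004) conjectured a g-computation formula for point processes. Ryalen, Stensrud and Røysland (2026) prove one by martingale methods, and Ohlendorff et al. (2026) treat interventions made at visits. Both papers concern marked point processes on a bounded interval and need exchangeability only for the regime of interest. Sun and Crawford (2022) treat semimartingale treatments under structural models. For general paths, the closest work is Ying (2025) and its sequel on dynamic regimes (Ying, 2024). We know of no other proof of the convergence statement in this generality.

**Origin of the tools.** Lemma 1(a) and its proof are the "Pythagorean" lemma for communication protocols of Bar-Yossef et al. (2004), applied with physician and patient as the two parties. The treatment of the infinite horizon follows the merging argument of Blackwell and Dubins (1962). Replacing kernels one at a time is the standard hybrid argument. Our contribution is to combine these with a delay, and to give the counterexamples.

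## 3 Proposed Method

### 3.1 Preparation

Time runs over $[0,\infty)$. We write $\bar A(t)$ for a path up to $t$, and $\bar A=\bar A(\infty)$. Paths are càdlàg with values in Polish spaces. The path spaces are then standard Borel, so regular conditional laws and jointly measurable densities of kernels exist. The total variation norm $\|\cdot\|$ is the $L^1$ distance between densities.

- A treatment path $\bar a$ has counterfactual covariates $L_{\bar a}(t)$, which include the outcome $Y_{\bar a}(t)$, and a counterfactual death time $T_{\bar a}$. Put $Z_{\bar a}(t)=(L_{\bar a}(t),\mathbf 1\{T_{\bar a}\le t\})$. The path $\bar Z_{\bar a}(t)$ depends on $\bar a$ only through $\bar a(t)$.
- The factual uncensored processes are $A$ and $Z=(L,\mathbf 1\{T\le\cdot\})$. The censoring time is $C$, and $X=T\wedge C$. Ying holds paths constant after death. Our proof allows this convention but does not use it.
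- We split the observed data into *decisions* and *responses*,
$$D(t)=\big(A(t\wedge C),\ \mathbf 1\{C\le t\}\big),\qquad R(t)=Z(t\wedge C).$$
They generate the filtration $\mathscr F_t$. Under Assumption 2 below, either $C<T$ or $C=\infty$, so these are the usual censored data. We use $\mathbb P$ for their law as well as for the underlying probability.

Let $\mathbb G$ be a finite signed measure on treatment paths. The parameter of interest is
$$\theta=\int \mathbb E\,\nu(T_{\bar a},\bar Y_{\bar a})\,\mathbb G(d\bar a),$$
where the double integral converges absolutely. The *target law* is
$$\mathbb P_{\mathbb G}=\int \operatorname{Law}\big((\bar a,0),\bar Z_{\bar a}\big)\,\mathbb G(d\bar a),\tag{1}$$
where $0$ stands for the absence of censoring.

We will use the following symmetry, valid for any random elements $U,V$ and σ-field $\mathscr H$:
$$\mathbb E\big\|\mathbb P(du\mid V,\mathscr H)-\mathbb P(du\mid\mathscr H)\big\|=\mathbb E\big\|\mathbb P(dv\mid U,\mathscr H)-\mathbb P(dv\mid\mathscr H)\big\|.\tag{2}$$
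Both sides equal the expected distance between the conditional law of $(U,V)$ given $\mathscr H$ and the product of its marginals.

### 3.2 Identification assumptions

These are the four assumptions of Ying (2025), with the second in integrated form.

**Assumption 1 (Randomization).** There is a bounded $\varepsilon(t,\eta)>0$, with $\int_0^\infty\varepsilon(t,\eta)\,dt\to0$ as $\eta\to0$, such that for all $t$ and $\eta>0$,
$$\sup_{\bar a}\mathbb E\big\|\mathbb P(d\bar z_{\bar a}\mid\bar A(t+\eta),\mathscr F_t)-\mathbb P(d\bar z_{\bar a}\mid\mathscr F_t)\big\|<\varepsilon(t,\eta).$$

**Assumption 2 (Independent censoring).** We have $\mathbb P(C>t\mid\bar A,\bar Z)=\exp\{-\int_0^t\lambda(u)\,du\}$. The hazard $\lambda(u)$ is a measurable function of $(u,\bar A(u),\bar Z(u))$ and vanishes for $u\ge T$.

**Assumption 3 (Consistency).** $Z=Z_{\bar A}$.

**Assumption 4 (Positivity).** $\mathbb P_{\mathbb G}\ll\mathbb P$. We write $Q=d\mathbb P_{\mathbb G}/d\mathbb P$.

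We keep the last three and correct the first.

**Assumption 1′ (Corrected randomization).** The path $\bar Z_{\bar a}$ is a jointly measurable function of $(\bar a,W)$, non-anticipating in $\bar a$, where $W$ takes values in a standard Borel space and is independent of $A(0)$. Moreover,
$$e(t,\eta):=\mathbb E\big\|\mathbb P(dw\mid\bar A(t+\eta),\bar Z(t))-\mathbb P(dw\mid\bar A(t),\bar Z(t))\big\|\le\varepsilon(t,\eta),$$
where, for every finite $\tau$,
$$\varepsilon(0,\eta)+\frac1\eta\int_0^\tau\varepsilon(t,\eta)\,dt\to0\qquad(\eta\to0).\tag{3}$$

The main change is that the integral must be $o(\eta)$ instead of $o(1)$. There are three others. Time zero is covered, the history is the censoring-free one, and the counterfactuals are taken jointly through $W$. The joint form also appears in Ying (2024).

Instantaneous feedback is still allowed. For example, suppose that $A(0)=0$ and that, given $W$, a binary treatment switches at a bounded Lipschitz rate $h(A(u-),L(u-))$. If $\mathbb E|L(u)-L(t)|\le c|u-t|^{1/2}$, then coupling with the rate $h(A(u-),L(t))$ gives $e(t,\eta)=O(\eta^{3/2})$.

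We now define the g-computation product. Let $\Delta$ be a partition $0=t_0<\dots<t_K=\infty$. Its mesh $|\Delta|$ is the maximum of its finite gaps and $1/t_{K-1}$. Read the data as the sequence
$$D_0,R_0,\dots,D_K,R_K,\qquad D_j=\bar D(t_j),\quad R_j=\bar R(t_j).$$
A *decision rule* is a list of kernels, one for each $D_j$ given the preceding terms. A *response rule* is such a list for the $R_j$. Each kernel extends the path it is given. We write $[\alpha,\kappa]$ for the law generated by a decision rule $\alpha$ and a response rule $\kappa$.

Choose any versions of the observed conditional laws, so that $\mathbb P=[\alpha,\kappa]$. For a probability measure $\mathbb G$, let $\gamma$ be the rule that never censors, draws $a(0)$ from its $\mathbb G$-marginal, and extends treatment by $\mathbb G(d\bar a(t_j)\mid\bar a(t_{j-1}))$. Define
$$\mathbb P_{\Delta,\mathbb G}=[\gamma,\kappa].$$
This is the product used in Ying's proof of Theorem 1, with the factor at time zero included and the death time recorded exactly. For signed $\mathbb G$, define it linearly from the normalized Jordan components. It involves only the observed law and $\mathbb G$.

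**Proposition 1 (Convergence).** *Under Assumptions 1′, 2, 3 and 4,*
$$\|\mathbb P_{\Delta,\mathbb G}-\mathbb P_{\mathbb G}\|\to0\qquad\text{as }|\Delta|\to0,$$
*for every choice of partitions and of versions of the conditional laws.*

### 3.3 Identification formulas

Ying's g-computation process $H_{\mathbb G}$ consists of conditional expectations of $\nu(X,\bar Y)$ under $\mathbb P_{\mathbb G}$. Its initial value is $H_{\mathbb G}(0-)=\int\nu(x,\bar y)\,d\mathbb P_{\mathbb G}$.

**Theorem 1 (G-computation and inverse probability weighting).**

*(i) Under Assumptions 1–4, and indeed under Assumption 4 alone,*
$$\theta=H_{\mathbb G}(0-)=\mathbb E\big[Q\,\nu(X,\bar Y)\big].$$

*(ii) Under Assumptions 1′, 2, 3 and 4, the observed law and $\mathbb G$ determine $\mathbb P_{\mathbb G}$, $Q$ and $\theta$. For bounded $\nu$,*
$$\theta=\lim_{|\Delta|\to0}\int\nu\,d\mathbb P_{\Delta,\mathbb G}.$$

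Part (i) gives the displayed equations of Ying's Theorems 1 and 2. By itself it identifies nothing, since (1) is defined through counterfactuals. Part (ii) supplies the identification.

**Theorem 2 (Failure under the original assumption).** *Assumptions 1–4 do not identify $\theta$ and do not imply the conclusion of Proposition 1. The same holds for Assumptions 1′, 2, 3 and 4 if the integral in (3) is only required to be $O(\eta)$.*

## 4 Counterexamples

Steps 1–3 prove Theorem 2. Step 4 concerns the other three changes to Assumption 1.

**Step 1: Two models.** Let $U,V$ be fair $\{0,1\}$-valued coins and let $S$ be uniform on $(0,1)$, all independent. Set
$$A(t)=U\mathbf 1\{S\le t\},\qquad L_{\bar a}(t)=Y_{\bar a}(t)=y_{\bar a}\mathbf 1\{t\ge2\},\qquad T_{\bar a}=3,\qquad C=\infty.$$
In Model I, $y_{\bar a}=V$. In Model II, $y_{\bar a}=\max(V,U)$ if $a(1)=0$, and $y_{\bar a}=V$ otherwise. Define the factual variables by consistency. Let $\mathbb G$ be the point mass at the zero path, and let $\nu$ be the outcome at time 2.

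**Step 2: One observed law, two parameters.** Since $A(1)=U$, both models have $y_{\bar A}=V$. Their observed data are therefore identical. However, $\theta=1/2$ in Model I and $\theta=3/4$ in Model II. In particular, no sequence of measures built from the observed law and $\mathbb G$ can converge to both target laws.

**Step 3: The assumptions hold.** Assumption 2 holds with $\lambda=0$, and Assumption 3 holds by construction. Each target law is carried by the two paths with zero treatment and outcome $0$ or $1$. Each of these has observed probability $1/4$, which gives Assumption 4.

For Assumption 1, use (2) to compare two conditional laws of $\bar A(t+\eta)$ instead. Consider the point mass at the path that stays constant after $t$. The distance from either conditional law to this point mass is twice the corresponding conditional probability of a jump in $(t,t+\eta]$. The left side of Assumption 1 is thus at most
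$$4\,\mathbb P(U=1,\ t<S\le t+\eta)\le2\min(\eta,1)\mathbf 1\{t<1\}<6\min(\eta,1)\exp(-t).$$
The last function is bounded and positive, and its integral is at most $6\eta$. The same argument bounds $e(t,\eta)$ for $W=(U,V)$, and $A(0)=0$. This proves Theorem 2. ∎

**Step 4: The other changes.** In each example below, Model I still has $y_{\bar a}=V$ and $\theta=1/2$. Both models have $y_{\bar A}=V$, so they share an observed law, and both satisfy Assumptions 2–4. Anything not mentioned is as in Step 1.

- *Time zero.* Take $A(t)=U$ or $A(t)=U\min(t,1)$. Then $e(t,\eta)=0$ for all $t>0$, yet Model II has $\theta=3/4$. The first choice violates only $A(0)\perp W$. The second violates only $\varepsilon(0,\eta)\to0$.
- *Joint counterfactuals.* Take $A(t)=S\mathbf 1\{t\ge1\}$ and $\mathbb G=\operatorname{Law}(\bar A)$. In Model II, let $y_{\bar a}=V$ if $a(1)=S$, and $y_{\bar a}=1$ otherwise. Each fixed $y_{\bar a}$ equals $1$ almost surely. So the left side of Assumption 1 vanishes identically in both models, yet Model II has $\theta=1$.
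- *Censoring-free history.* Take $A(t)=U\mathbf 1\{t\ge1\}$. Let $C=S$ if $S<1/2$, and $C=\infty$ otherwise. Put $U'=U\mathbf 1\{C<\infty\}$ and $W=(U',V)$, and use $\max(V,U')$ in Model II. After time $1/2$, either the observed treatment is frozen or $U'$ is known to be zero. So $e(t,\eta)$, if computed from the censored treatment and history, vanishes for $\eta<1/2$. Yet Model II has $\theta=5/8$.

## 5 Conclusion

The g-computation theorem for functional longitudinal data follows from Robins's discrete formula, a short delay, and two inequalities. The argument covers death, censoring, signed regimes, an infinite horizon and arbitrary partitions, with absolute continuity as the only positivity condition. It requires a stronger randomization assumption than the published one, and Theorem 2 shows that some strengthening is unavoidable. We have not examined the doubly robust formula or the density theorem of Ying (2025).

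## Appendix A: Proofs

### A.1 Two inequalities

**Lemma 1.** *Let $\alpha,\alpha',\gamma$ be any decision rules and $\kappa,\kappa'$ any response rules.*

*(a) We have* $\ \|[\alpha,\kappa]-[\alpha,\kappa']\|\le3\,\|[\alpha,\kappa]-[\alpha',\kappa']\|^{1/2}$.

*(b) If $[\gamma,\kappa']$ has density $q$ with respect to $[\alpha,\kappa]$, then for every $M>0$,*
$$\|[\gamma,\kappa]-[\gamma,\kappa']\|\le M\,\|[\alpha,\kappa]-[\alpha,\kappa']\|+2\int(q-M)_+\,d[\alpha,\kappa].$$

*Proof.* At each step, average the three decision kernels, and average the two response kernels. The integrals below are with respect to the law generated by these averages. Each kernel has a density with respect to its average. Denote the product of a rule's densities by the same letter as the rule. Then $[\alpha,\kappa]$ has density $\alpha\kappa$, and likewise for every other pairing.

(a) Every pairing integrates to one, and $\alpha+\alpha'\ge2\sqrt{\alpha\alpha'}$. Hence
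$$\begin{aligned}
\int(\alpha+\alpha')\big(\sqrt\kappa-\sqrt{\kappa'}\big)^2
&=4-2\int(\alpha+\alpha')\sqrt{\kappa\kappa'}\\
&\le4-4\int\sqrt{\alpha\kappa\,\alpha'\kappa'}\\
&=2\int\big(\sqrt{\alpha\kappa}-\sqrt{\alpha'\kappa'}\big)^2\le2\int|\alpha\kappa-\alpha'\kappa'|.
\end{aligned}$$
Also $\int\alpha(\sqrt\kappa+\sqrt{\kappa'})^2\le4$. Cauchy–Schwarz now gives $(\int\alpha|\kappa-\kappa'|)^2\le8\int|\alpha\kappa-\alpha'\kappa'|$.

(b) Pointwise,
$$(\gamma-M\alpha)(\kappa'-\kappa)_+\le(\gamma\kappa'-M\alpha\kappa)_+.$$
Indeed, the left side is positive only when $\gamma>M\alpha$ and $\kappa'>\kappa$. It is then at most $(\gamma-M\alpha)\kappa'\le\gamma\kappa'-M\alpha\kappa$. Integrate, and use $\int|f-g|=2\int(f-g)_+$ for probability densities $f,g$. ∎

### A.2 The discrete formula

By Assumptions 1′ and 3, $R_j$ is a fixed measurable function of $(D_j,W)$. The *experiment with rule $\beta$* draws $W$ from its true law, draws each $D_j$ from $\beta$ using only the observed past, and computes $R_j$ by this function. For a probability measure $\mathbb G$, (1) says that the experiment with the rule $\gamma$ of Section 3.2 has observed law $\mathbb P_{\mathbb G}$.

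**Lemma 2.** *The experiments with two rules $\alpha'$ and $\gamma$ have observed laws $[\alpha',\kappa^*]$ and $[\gamma,\kappa^*]$ for a common response rule $\kappa^*$.*

*Proof.* Run the experiment with kernels $\beta_j=(\alpha'_j+\gamma_j)/2$, and write its observed law as $[\beta,\kappa^*]$. Relative to this experiment, the one with rule $\gamma$ has density $\prod_j d\gamma_j/d\beta_j$. This density is a function of the observed sequence alone, so it is also the density between the two observed laws. Multiplying $[\beta,\kappa^*]$ by it gives $[\gamma,\kappa^*]$. The same applies to $\alpha'$. ∎

### A.3 Delaying the decisions

Write $\|\cdot\|_s$ for the total variation norm restricted to the data up to time $s$.

**Lemma 3.** *Suppose that Assumptions 1′, 2 and 3 hold, and fix $\tau>0$. For each sufficiently fine $\Delta$ there are a finite partition point $s\ge\tau$ and an experiment on $\Delta$, with observed law $\mathbb P'$, such that $\|\mathbb P-\mathbb P'\|_s\to0$ as $|\Delta|\to0$.*

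*Proof.* Let $\eta=|\Delta|$ be so small that $1/\eta\ge\tau+\eta$. Put $s_0=0$, and let $s_{i+1}$ be the first partition point at or after $s_i+\eta$. Stop at the first $s_n\ge\tau$ and set $s=s_n$. The gaps $s_{i+1}-s_i$ lie in $[\eta,2\eta]$.

Put $r_0=0$. For $0<i<n$, choose $r_i\in[s_i-\eta,s_i]$ at which $\varepsilon(\cdot,3\eta)$ is at most its average over that interval. These intervals lie in $[0,\tau]$ and do not overlap, so (3) gives
$$\sum_{i<n}\varepsilon(r_i,3\eta)\le\varepsilon(0,3\eta)+\frac1\eta\int_0^\tau\varepsilon(t,3\eta)\,dt\to0.\tag{4}$$

*Delay censoring.* Let $\xi$ be a unit exponential variable independent of $(W,\bar A)$, and put $\zeta=\inf\{t:\int_0^t\lambda(u)\,du>\xi\}$. By Assumption 2, $(\bar A,\bar Z,\zeta)$ has the law of $(\bar A,\bar Z,C)$. Given $(\bar A,\bar Z)$, the time $\zeta$ has a density $f$ on $[0,\infty)$ and possibly an atom at infinity.

Censor at $C'=\zeta+2\eta$ instead. With $f=0$ on the negative axis, this moves the observed law by at most
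$$\mathbb E\int|f(t)-f(t-2\eta)|\,dt.$$
This tends to zero, by continuity of translation in $L^1$ and dominated convergence.

*Delay treatment.* Keep the law of $(W,A(0))$. For each $i<n$, replace the kernel
$$\mathbb P\big(d\bar a(s_{i+1})\mid\bar A(s_i),W\big)\qquad\text{by}\qquad\mathbb P\big(d\bar a(s_{i+1})\mid\bar A(s_i),\bar Z(r_i)\big).$$
As before, $Z$ is computed from $(\bar A,W)$, and $C'$ from $(\bar A,\bar Z)$ and the independent $\xi$.

Make the replacements one at a time, from last to first. Each moves the law of $(W,\bar A(s))$ by the $\mathbb P$-expected distance between the two kernels. Since $\bar Z(r_i)$ is a function of $(\bar A(s_i),W)$, identity (2) shows that this distance is
$$\mathbb E\big\|\mathbb P(dw\mid\bar A(s_{i+1}),\bar Z(r_i))-\mathbb P(dw\mid\bar A(s_i),\bar Z(r_i))\big\|\le e(r_i,s_{i+1}-r_i)+e(r_i,s_i-r_i).$$
By Jensen's inequality, $e$ is nondecreasing in its second argument, so the right side is at most $2\varepsilon(r_i,3\eta)$. By (4), the total change tends to zero. The observed data up to $s$ are a fixed function of $(W,\bar A(s),\xi)$, so their law moves by no more than this.

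*The result is an experiment up to $s$.* The law of $W$ is unchanged. It remains to check that each $D_j$ with $t_j\le s$ is now independent of $W$ given the observed past. This holds for $D_0=(A(0),0)$.

For $j\ge1$, take $i$ with $(t_{j-1},t_j]\subset(s_i,s_{i+1}]$, and put $J=(\bar A(t_{j-1}),\bar Z(t_{j-1}))$. By construction,
$$(\bar A(t_j),\xi)\perp W\ \big|\ \bar A(s_i),\bar Z(r_i).$$
A conditional independence is preserved when we further condition on a function of one side and of the variables already given. Adding first $\bar A(t_{j-1})$ and then $\bar Z(t_{j-1})$ yields
$$(\bar A(t_j),\xi)\perp W\mid J.$$
Because $t_j-2\eta<t_{j-1}$, both $D_j$ and the event $\{C'>t_{j-1}\}$ are determined by $(\bar A(t_j),\xi,J)$. On that event the observed past is $J$, and the required independence follows. Off that event, $D_{j-1}$ determines $D_j$.

Finally, continue the experiment after $s$ with any decision kernels. ∎

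### A.4 Proof of Proposition 1

The target laws of the two Jordan components of $\mathbb G$ live on disjoint sets of treatment paths, so each inherits Assumption 4. We may therefore suppose that $\mathbb G$ is a probability measure.

Fix $\tau,M>0$, and take $s$ and $\mathbb P'$ from Lemma 3. By Lemma 2, our four laws are
$$\mathbb P=[\alpha,\kappa],\qquad\mathbb P'=[\alpha',\kappa^*],\qquad\mathbb P_{\Delta,\mathbb G}=[\gamma,\kappa],\qquad\mathbb P_{\mathbb G}=[\gamma,\kappa^*].$$
Let $Q_s=\mathbb E(Q\mid\mathscr F_s)$. Apply Lemma 1(b), and then 1(a), to the sequence up to $s$. Since $\mathbb E(Q_s-M)_+\le\mathbb E(Q-M)_+$, we obtain
$$\|[\gamma,\kappa]-[\gamma,\kappa^*]\|_s\le3M\,\|\mathbb P-\mathbb P'\|_s^{1/2}+2\,\mathbb E(Q-M)_+.\tag{5}$$

Let $(\tilde\alpha,\tilde\kappa)$ agree with $(\gamma,\kappa^*)$ up to $s$ and with $(\alpha,\kappa)$ afterwards. Then $[\tilde\alpha,\tilde\kappa]$ has density $Q_s$ with respect to $\mathbb P$. By Lemma 1(a),
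$$\|[\gamma,\kappa^*]-[\gamma,\tilde\kappa]\|\le3\,\|[\gamma,\kappa^*]-[\tilde\alpha,\tilde\kappa]\|^{1/2}=3\,(\mathbb E|Q-Q_s|)^{1/2}.\tag{6}$$
The laws $[\gamma,\kappa]$ and $[\gamma,\tilde\kappa]$ use the same kernels after $s$, so their distance is the left side of (5). Adding (5) and (6) and using Lemma 3 gives
$$\limsup_{|\Delta|\to0}\|\mathbb P_{\Delta,\mathbb G}-\mathbb P_{\mathbb G}\|\le2\,\mathbb E(Q-M)_++3\sup_{u\ge\tau}(\mathbb E|Q-Q_u|)^{1/2}.$$
The first term tends to zero as $M\to\infty$, because $Q$ is integrable. The second tends to zero as $\tau\to\infty$, because $Q_u\to Q$ in $L^1$ by Lévy's martingale convergence theorem. ∎

### A.5 Proof of Theorem 1

(i) When $\nu$ is an indicator, $\theta=\int\nu\,d\mathbb P_{\mathbb G}$ is the definition (1). Linearity and monotone convergence extend this to integrable $\nu$. The second equality is the definition of $Q$.

(ii) Take two models that satisfy the assumptions and have the same observed law. We may use the same measures $\mathbb P_{\Delta,\mathbb G}$ for both. By Proposition 1 they have the same $\mathbb P_{\mathbb G}$, hence the same $Q$ and, by (i), the same $\theta$. For bounded $\nu$,
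$$\Big|\int\nu\,d\mathbb P_{\Delta,\mathbb G}-\theta\Big|\le\sup|\nu|\cdot\|\mathbb P_{\Delta,\mathbb G}-\mathbb P_{\mathbb G}\|\to0.\qquad∎$$
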